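\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bbm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\reach}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\st}{st}

\title{A sharp lower bound for the cost of Euler's method for reachable sets
on non-uniform product grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a uniform discretization, Euler's method approximates the reachable sets of a
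Lipschitz control system in $\R^d$ to accuracy $\eps$ by computing
$O(\eps^{-(3d+1)})$ grid points, counted with multiplicity.
For every $d\ge2$, we construct one smooth system with a compact initial set for
which no choice of time steps and product grids improves on this order.
Accuracy refers to the actual Hausdorff error at all temporal nodes, and not to an
a priori bound. The grids may be graded, may change in every step, and may be
chosen with knowledge of the exact solution.
\end{abstract}

\section{Introduction}

A reachable set collects the positions that the trajectories of a control system
can occupy at a prescribed time. A basic way to compute it is Euler's method on a
grid, which moves every point of the current approximation with all admissible
velocities and rounds the results. The error of the time stepping was analyzed in
\cite{Dontchev}, and that of the fully discrete scheme in \cite{Beyn,Komarov}.
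With step-size $h$ and mesh size $\rho$, it is $O(h+\rho/h)$. An accuracy $\eps$ is
therefore reached with $h\sim\eps$ and $\rho\sim\eps^2$. In $\R^d$, this means
$\eps^{-1}$ steps with up to $\eps^{-2d}$ points, each of which has up to
$\eps^{-d}$ successors, so the cost is $O(\eps^{-(3d+1)})$.

\medskip

One may hope to lower this cost by choosing the discretization well. Rieger and
Wawryk \cite{RW} let the step-size and the mesh size vary in time, and refine them
greedily until an a priori error bound meets the tolerance. They prove that this
process terminates, observe large savings in experiments, and point out that the
a priori bound is used for want of an a posteriori estimate. In \cite{RW2}, they
combine the strategy with the boundary tracking method from \cite{Rieger}. For
finite abstractions of control systems, the aspect ratio of the grid cells is
optimized in \cite{Weber}.

The lower bounds we are aware of do not say how far this approach can be taken.
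Veliov's order barrier \cite{Veliov} concerns the time discretization alone. The
bounds of order $\eps^{-d}$ in \cite{Liu,Liu2} are minimax bounds for the
estimation of a reachable set from random samples, and do not apply to methods that
know the system. The rate-distortion bounds in \cite{DG} concern the trajectories
of abstractions of deterministic systems in discrete time.

\medskip

In this paper, we show that the exponent $3d+1$ cannot be lowered when $d\ge2$. We
admit arbitrary time steps, and in every step an arbitrary product of
one-dimensional grids with arbitrary monotone roundings. We measure the cost as in
\cite{RW}, and the accuracy by the actual Hausdorff error at all temporal nodes.
Theorem \ref{thm:main} provides one smooth control-affine system, independent of
$\eps$ and of the discretization, for which every such discretization with error
at most $\eps$ costs at least $c\eps^{-(3d+1)}$ when $\eps$ is small. For this
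system, no strategy for selecting the discretization gains more than a constant
factor over the uniform one, even if it has access to the exact error.

The difficulty is that the actual error can be much smaller than the a priori
bound. Local errors can cancel, and a well-placed grid can undo errors made in
earlier steps. Indeed, Example \ref{ex:decoupled} shows that for every decoupled
system, the same class of discretizations achieves the cost
$O(\eps^{-(3d+1)/2})$. Hence we cannot argue by adding up local errors.

Instead, we use that a product grid rounds every coordinate without knowledge of
the others. Our system has several components whose reachable sets are thin, and
accuracy on these components forces the rounded dynamics to satisfy approximate
functional equations. These imply that every coordinate adds up small changes of
its input correctly, and a counting argument shows that this requires many
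transitions between grid points.

Two ideas are borrowed. Testing a computation through functional equations is
familiar from the self-testing of programs \cite{BLR}, and the summation in Lemma
\ref{lem:scale} is that of Hyers' stability theorem \cite{Hyers}. The potential in
Proposition \ref{prop:strands} is adapted from Wang's lower bound for
deterministic approximate counting \cite{Wang}, which builds on an interval
labeling from \cite{Ajtai}. Wang bounds the number of states of a program that is
assumed to be correct on all inputs. Here, correctness has to be derived from the
accuracy on a single system, and we have to count transitions that occur in all
coordinates in the same step. No result from these four papers is needed in the
proofs.

Our system has a disconnected initial set, and some of its velocity sets have full
dimension. We make no claim about systems with fewer inputs than states, about
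accuracy at the final time only, or about the cost of other algorithms such as
boundary tracking.

\section{Notation}

Throughout, $\|\cdot\|$ is the maximum norm on $\R^d$. The closed ball $B_r(x)$,
the distance $\dist(x,A)$ from a point to a set, and the Hausdorff distance
$\dist_H$ refer to this norm. Coordinates carry upper indices and time steps carry
lower indices. The unit vectors are $e_1,\ldots,e_d$, and coordinate indices are
read modulo $d$. Inequalities between vectors hold componentwise.

We write $[k:l]:=\{k,\ldots,l\}$ and call such a set an interval of indices. The
symbol $\one$ stands for a vector of ones, and $\#Z$ for the cardinality of $Z$.
For $Z\subset[1:n]$ and $h\in\R^n$, we denote the indicator vector of $Z$ by
$\one_Z\in\R^n$ and set $h(Z):=\sum_{k\in Z}h_k$.

\section{Euler's method on product grids}

Let $X_0\subset\R^d$ be nonempty and compact, and let $F$ be a set-valued map on
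$\R^d$ with nonempty, compact and convex values in $B_P(0)$ that is $L$-Lipschitz
with respect to $\dist_H$. The reachable set $\reach(t)$ of the inclusion
\begin{equation}\label{eq:inclusion}
\dot x(t)\in F(x(t))\ \text{for a.e.}\ t\in(0,T),\quad x(0)\in X_0,
\end{equation}
consists of the values $x(t)$ of its absolutely continuous solutions.

\begin{definition}\label{def:disc}
A \emph{rounding} is a nondecreasing map from $\R$ onto a locally finite set
$G\subset\R$ that fixes the points of $G$. A \emph{discretization} $\delta$
consists of step-sizes $h_1,\ldots,h_n>0$ with sum $T$ and, for every $k\in[0:n]$,
\begin{itemize}
\item[i)] roundings $q_k^i:\R\to G_k^i$ for $i\in[1:d]$, which act coordinatewise
as a map $q_k:\R^d\to G_k:=G_k^1\times\dots\times G_k^d$, and
\item[ii)] a projector $\pi_k$ that assigns to every nonempty compact set
$A\subset\R^d$ a finite set with $q_k(A)\subset\pi_k(A)\subset G_k$.
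\end{itemize}
Its temporal nodes are $t_k:=h_1+\dots+h_k$ with $t_0=0$.
\end{definition}

\begin{definition}\label{def:euler}
The discrete reachable sets of a discretization $\delta$ are
\[
\reach_\delta(0):=\pi_0(X_0),\qquad
\reach_\delta(k):=\bigcup_{x\in\reach_\delta(k-1)}\pi_k(x+h_kF(x)),
\]
and its error and its cost are
\begin{align*}
\err(\delta)&:=\max_{k\in[0:n]}\dist_H(\reach(t_k),\reach_\delta(k)),\\
\hat C(\delta)&:=\sum_{k=1}^n\ \sum_{x\in\reach_\delta(k-1)}\#\pi_k(x+h_kF(x)).
\end{align*}
\end{definition}

The scheme of \cite{RW} is the special case
\begin{equation}\label{eq:lattice}
G_k=\rho_k\Z^d,\qquad\pi_k(A)=(A+B_{\rho_k/2}(0))\cap\rho_k\Z^d,
\end{equation}
where $q_k^i$ rounds to the nearest node and ties are rounded down. In this case,
$\hat C$ is the cost from \cite[(7) and (8)]{RW}. Definition \ref{def:disc} also
admits shifted, anisotropic and graded grids, directed rounding, and projectors
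with a larger blow-up radius.

The following estimate serves only to show that our lower bound is sharp.

\begin{theorem}[{\cite[Theorem 3.3]{RW}}]\label{thm:apriori}
Every discretization of the form \eqref{eq:lattice} satisfies
\[
\err(\delta)\le e^{LT}\frac{\rho_0}{2}+\sum_{k=1}^ne^{L(T-t_k)}(e^{Lh_k}-1)
\Big(Ph_k+\frac{\rho_k}{2}+\frac{\rho_k}{2Lh_k}\Big).
\]
\end{theorem}

For $h_k=T/n$ and $\rho_k=T^2/n^2$, the right-hand side is $O(1/n)$. Every
discrete reachable set then has $O(n^{2d})$ points, and every point has $O(n^d)$
successors. Hence for every system \eqref{eq:inclusion} and every $\eps\in(0,1]$,
there is a uniform discretization with
\begin{equation}\label{eq:upper}
\err(\delta)\le\eps,\quad n=O(\eps^{-1}),\quad
\#\reach_\delta(k)=O(\eps^{-2d}),\quad\hat C(\delta)=O(\eps^{-(3d+1)}).
\end{equation}

\section{A barrier for space-time discretization}

Let $d\ge2$ and $T=1$. We set $M:=10(2d+3)$ and $p_a:=10a\one\in\R^d$ for
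$a\in[1:2d+2]$. Let $\Gamma\subset[-M,0]$ be the middle-third Cantor set
multiplied by $-M$. We use the classical facts that $0\in\Gamma$, that
$\Gamma-\Gamma=[-M,M]$, and that for every integer $r\ge0$, the set $\Gamma$ is
covered by intervals of length $M3^{-r}$ whose mutual distances are at least
$M3^{-r}$.

Our system has components $a\in[0:2d+2]$ with initial sets $Y_a$ and right-hand
sides $F_a$. They are given by
\begin{align*}
Y_0&:=\Big\{x\in B_{2M}(0):\sum_ix^i\in\Gamma\Big\},&
F_0(x)&:=U:=\Big\{u\in[-1,2]^d:\sum_iu^i=1\Big\},\\
Y_1&:=[10,11]^d,&F_1(x)&:=[-1,1]^d,\\
Y_2&:=\{p_2\},&F_2(x)&:=\{u(e_1-(x^1-20)e_2):|u|\le1\},
\end{align*}
and, for $a=2i+1+b$ with $i\in[1:d]$ and $b\in\{0,1\}$, by
\[
Y_a:=\{p_a\},\qquad F_a(x):=\{ue_i+\tfrac{u+b}{2}e_{i+1}:|u|\le1\}.
\]
The cost will arise in component $1$. The other components restrict the
discretizations that can be accurate. The reachable sets of the components are
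\begin{equation}\label{eq:components}
\begin{aligned}
\reach_0(t)&=Y_0+tU,\\
\reach_1(t)&=[10-t,11+t]^d,\\
\reach_2(t)&=\{p_2+se_1-\tfrac{s^2}{2}e_2:|s|\le t\},\\
\reach_{2i+1+b}(t)&=\{p_{2i+1+b}+se_i+\tfrac{s+bt}{2}e_{i+1}:|s|\le t\}.
\end{aligned}
\end{equation}
For $t\in[0,1]$, the points of $\reach_0(t)$ have coordinate sum at most $1$, and
$\reach_a(t)\subset B_2(p_a)$ for $a\ge1$.

Let $\chi_0:\R^d\to[0,1]$ be a smooth function of $\sum_ix^i$ that equals $1$ where
this sum is at most $2$ and vanishes where it is at least $3$. For $a\ge1$, let
$\chi_a:\R^d\to[0,1]$ be smooth, equal to $1$ on $B_3(p_a)$ and zero outside
$B_4(p_a)$. These functions have disjoint supports. We define
\begin{equation}\label{eq:system}
X_0:=\bigcup_{a=0}^{2d+2}Y_a,\qquad F(x):=\sum_{a=0}^{2d+2}\chi_a(x)F_a(x).
\end{equation}
This is a control-affine system whose control set is a polytope and whose vector
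fields are smooth and bounded with bounded derivatives. Since $F=F_a$ on a
neighborhood of $\bigcup_{t\in[0,1]}\reach_a(t)$, its reachable sets are
$\reach(t)=\bigcup_a\reach_a(t)$.

\medskip

For the rest of this section, we fix a discretization $\delta$ of system
\eqref{eq:system} with
\[
\err(\delta)\le\eps\le\eps_0,
\]
where $\eps>0$, and where $\eps_0>0$ is sufficiently small depending on $d$. The
constants in all $O$-terms depend on $d$ only. In particular, they do not depend
on the number $n$ of steps.

We first check that discrete trajectories stay with their component.

\begin{lemma}\label{lem:confine}
Let $a\in[0:2d+2]$, and let $z_0\in Y_a$, $y_k=q_k(z_k)$ for $k\in[0:n]$, and
$z_k\in y_{k-1}+h_kF_a(y_{k-1})$ for $k\in[1:n]$. Then for all $k\in[0:n]$, we have
\[
y_k\in\reach_\delta(k),\qquad\|y_k-z_k\|\le2\eps,\qquad
\dist(y_k,\reach_a(t_k))\le\eps,
\]
and in particular $F(y_k)=F_a(y_k)$.
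\end{lemma}

\begin{proof}
Let $k=0$, or assume that the statement holds for $k-1$. Then
$y_k\in\reach_\delta(k)$, and hence $\dist(y_k,\reach(t_k))\le\eps$. If $a=0$, then
$\dist(z_k,\reach_0(t_k))\le\eps$, because $F_0$ is constant. If $a\ge1$, then
$z_k\in B_5(p_a)$ by \eqref{eq:components} and $h_k\le1$.

The projection of $\reach(t_k)$ to any coordinate axis is the interval
$\Pi:=[-2M-t_k,2M+2t_k]$. Both $z_k^i$ and $y_k^i$ lie within distance $\eps$ of
$\Pi$. If $z_k^i+\eps>\max\Pi$, then $y_k^i\le\max\Pi+\eps<z_k^i+2\eps$. Otherwise,
we have $z_k^i+\eps\in\Pi$. As $\err(\delta)\le\eps$, there is a node $g\in G_k^i$
in $[z_k^i,z_k^i+2\eps]$, and
\[
y_k^i=q_k^i(z_k^i)\le q_k^i(g)=g\le z_k^i+2\eps.
\]
The bound $y_k^i\ge z_k^i-2\eps$ follows in the same way.

Thus $y_k$ lies within distance $3\eps$ of $\reach_0(t_k)$ when $a=0$, and in
$B_6(p_a)$ when $a\ge1$. In both cases, its distance from the reachable sets of
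all other components is at least $1$, so $\dist(y_k,\reach_a(t_k))\le\eps$.
\end{proof}

Every coordinate of such a trajectory is generated by a scalar recursion. For
$y\in\R$ and an input $u\in\R^n$, we define
\[
S_0^i(y,u):=q_0^i(y),\qquad S_k^i(y,u):=q_k^i\big(S_{k-1}^i(y,u)+h_ku_k\big),
\]
and we abbreviate $D_k^i(u):=S_k^i(0,u)$. Since roundings are nondecreasing, we
have for $k\le l$ the comparison principle
\begin{equation}\label{eq:compare}
S_k^i(y,u)\le S_k^i(y',u'),\ \ u\le u'\text{ on }[k+1:l]
\ \ \Longrightarrow\ \ S_l^i(y,u)\le S_l^i(y',u').
\end{equation}

Component $0$ forces the displacement produced by an input to be almost
independent of the initial point.

\begin{lemma}\label{lem:shift}
For all $i\in[1:d]$, $k\in[0:n]$, $y\in[0,M]$ and $u\in[-1,1]^n$, we have
\begin{equation}\label{eq:shift}
S_k^i(y,u)=y+D_k^i(u)+O(\eps).
\end{equation}
If $u^1,\ldots,u^d\in[0,1]^n$ satisfy $u^1+\dots+u^d=\one$, then
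\begin{equation}\label{eq:sum}
\sum_{i=1}^dD_k^i(u^i)=t_k+O(\eps).
\end{equation}
\end{lemma}

\begin{proof}
Consider a trajectory as in Lemma \ref{lem:confine} with $a=0$, and let
\[
s_{-1}:=\gamma_{-1}:=\sum_iz_0^i\in\Gamma,\qquad s_k:=\sum_iy_k^i-t_k.
\]
By the lemma, we have $|s_k-s_{k-1}|\le2d\eps$, and there are $\gamma_k\in\Gamma$
with $|s_k-\gamma_k|\le d\eps$. Hence $|\gamma_k-\gamma_{k-1}|\le4d\eps$ for all
$k\in[0:n]$. Choose $r$ with $4d\eps<M3^{-r}\le12d\eps$. The sequence $(\gamma_k)$
cannot cross a gap of length at least $M3^{-r}$, so it remains in one interval of
length $M3^{-r}$. Therefore
\begin{equation}\label{eq:cantor}
\Big|\sum_i(y_k^i-z_0^i)-t_k\Big|\le13d\eps\quad\forall\,k\in[0:n].
\end{equation}
The choice $z_0=0$ gives \eqref{eq:sum}.

To prove \eqref{eq:shift}, write $y=\gamma-\gamma'$ with $\gamma,\gamma'\in\Gamma$.
The points $ye_i+\gamma'e_{i+1}$ and $\gamma'e_{i+1}$ belong to $Y_0$. Start a
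trajectory at each of them, and use the velocities $u_ke_i+(1-u_k)e_{i+1}\in U$ for
both. The two trajectories agree in all coordinates except the $i$-th, where they
are $S_k^i(y,u)$ and $D_k^i(u)$. Subtracting the two instances of
\eqref{eq:cantor} yields \eqref{eq:shift}.
\end{proof}

The components $a\ge3$ tie the response to a small perturbation of a constant
input to the response to an input of size one. For
$\alpha\in\{2^{-d},2^{-2d},\ldots\}$, we define the set of levels
\[
V_\alpha:=\{0,\alpha,2\alpha,\ldots,1-\alpha\}.
\]

\begin{lemma}\label{lem:scale}
For all $i$ and $k$, all $\alpha\in\{2^{-d},2^{-2d},\ldots\}$, all
$\beta\in V_\alpha$ and all $u\in[-1,1]^n$, we have
\begin{equation}\label{eq:scale}
D_k^i(\beta\one+\alpha u)=\beta t_k+\alpha D_k^i(u)+O(\eps).
\end{equation}
In particular, we have $D_k^i(0)=O(\eps)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:confine} with $a=2i+1+b$, combined with \eqref{eq:components} and
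\eqref{eq:shift}, provides $C=C(d)$ such that
\begin{equation}\label{eq:half}
\big|D_k^{i+1}\big(\tfrac12(u+b\one)\big)-\tfrac12\big(D_k^i(u)+bt_k\big)\big|\le C\eps
\end{equation}
for all $i$ and $k$, all $b\in\{0,1\}$ and all $u\in[-1,1]^n$.

Let $\alpha=2^{-r}$. The binary expansion of $\beta$ gives
$b_1,\ldots,b_r\in\{0,1\}$ such that the recursion $\beta_0=0$,
$\beta_\nu=\frac12(\beta_{\nu-1}+b_\nu)$ ends with $\beta_r=\beta$. The inputs
$\beta_\nu\one+2^{-\nu}u$ lie in $[-1,1]^n$. By \eqref{eq:half}, the numbers
\[
\theta_\nu:=D_k^{i+\nu}(\beta_\nu\one+2^{-\nu}u)-\beta_\nu t_k-2^{-\nu}D_k^i(u)
\]
satisfy $\theta_0=0$ and $|\theta_\nu|\le\frac12|\theta_{\nu-1}|+C\eps$. Hence
$|\theta_r|\le2C\eps$, which is \eqref{eq:scale} because $d$ divides $r$. The last
statement is the case $u=0$, $\beta=0$ and $\alpha=2^{-d}$.
\end{proof}

We measure the effect of a set $Z\subset[1:n]$ of steps on coordinate $i$ by
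\[
\lambda^i(Z):=D_n^i(\one_Z)-D_n^i(0).
\]
We have $\lambda^i(\emptyset)=0$, and $\lambda^i$ is monotone with respect to
inclusion by \eqref{eq:compare}. We do not know that $\lambda^i(Z)$ is close to
$h(Z)$ for general $Z$, but the following properties will suffice.

\begin{proposition}\label{prop:weights}
There is $C_0=C_0(d)\ge2$ such that the following statements hold with
$\eta:=C_0\eps$ for all $i\in[1:d]$ and $y\in[0,M]$.
\begin{itemize}
\item[a)] If $k\le l$ and $u\in[-1,1]^n$ vanishes on $[k+1:l]$, then
\[|S_l^i(y,u)-S_k^i(y,u)|\le\eta.\]
\item[b)] If $Z_1,\ldots,Z_m$ lie in pairwise disjoint subintervals of $[1:n]$, then
\[\Big|\lambda^i(Z_1\cup\dots\cup Z_m)-\sum_{j=1}^m\lambda^i(Z_j)\Big|\le m\eta.\]
\item[c)] If an interval $J\subset[1:n]$ is the disjoint union of
$Z^1,\ldots,Z^d$, then
\[|\lambda^1(Z^1)+\dots+\lambda^d(Z^d)-h(J)|\le\eta.\]
In particular, we have $|\lambda^i(J)-h(J)|\le\eta$.
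\item[d)] If $\alpha\in\{2^{-d},2^{-2d},\ldots\}$, $\beta\in V_\alpha$ and
$Z\subset[1:n]$, then
\[|S_n^i(y,\beta\one+\alpha\one_Z)-y-\beta-\alpha\lambda^i(Z)|\le\eta.\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $u\in[-1,1]^n$ and $0\le k\le l\le n$, and let $w$ agree with $u$ on $[k+1:l]$
and vanish elsewhere. We claim that
\begin{equation}\label{eq:increment}
D_l^i(u)-D_k^i(u)=D_n^i(w)+O(\eps).
\end{equation}
Lemma \ref{lem:confine} with $a=1$ shows that $g:=S_k^i(10,u)\in[8,13]$. By Lemmas
\ref{lem:shift} and \ref{lem:scale}, there is $\kappa=O(\eps)$ with
$|S_k^i(y,0)-y|\le\kappa$ for all $y\in[0,M]$. As $w$ vanishes on $[1:k]$, it
follows that $S_k^i(g-\kappa,w)\le g\le S_k^i(g+\kappa,w)$, and \eqref{eq:compare}
gives
\[
S_l^i(g-\kappa,w)\le S_l^i(10,u)\le S_l^i(g+\kappa,w).
\]
By \eqref{eq:shift}, this means $D_l^i(u)-D_k^i(u)=D_l^i(w)+O(\eps)$. The same
statement for $(w,l,n)$ in place of $(u,k,l)$ reads
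$D_n^i(w)-D_l^i(w)=D_n^i(0)+O(\eps)=O(\eps)$, which proves \eqref{eq:increment}.

Statement a) follows from \eqref{eq:shift} and \eqref{eq:increment} with $w=0$.
For the other statements, note that $D_n^i(\one_Z)=\lambda^i(Z)+O(\eps)$ and
$D_0^i(u)=D_0^i(0)=O(\eps)$. To obtain b), enlarge the $m$ intervals to a partition
of $[1:n]$ into intervals, and sum \eqref{eq:increment} over them with
$u=\one_{Z_1\cup\dots\cup Z_m}$. For c), write $J=[k+1:l]$ and choose inputs
$u^i\in[0,1]^n$ with sum $\one$ that agree with $\one_{Z^i}$ on $J$. Then subtract
\eqref{eq:sum} at $k$ from \eqref{eq:sum} at $l$, and apply \eqref{eq:increment}.
Statement d) follows from \eqref{eq:shift} and \eqref{eq:scale}.
\end{proof}

From now on, we set $K:=256d^2$ and fix the number
$\alpha\in\{2^{-d},2^{-2d},\ldots\}$ with
\begin{equation}\label{eq:alpha}
K\eta\le\alpha<2^dK\eta.
\end{equation}
Component $2$ shows that rounding cannot make up for long time steps.

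\begin{proposition}\label{prop:steps}
The set $H:=\{k\in[1:n]:h_k\ge8\alpha\}$ satisfies $h(H)\le\frac18$.
\end{proposition}

\begin{proof}
We construct a trajectory as in Lemma \ref{lem:confine} with $a=2$. Writing
$\xi_k:=y_k^1-20$, we use the velocities $u_k(e_1-\xi_{k-1}e_2)$ with
\[
u_k:=\begin{cases}
0,&k\notin H,\\
-1,&k\in H\text{ and }\xi_{k-1}\ge0,\\
1,&k\in H\text{ and }\xi_{k-1}<0.
\end{cases}
\]
Let $H_1:=\{k\in H:|\xi_{k-1}|\ge\alpha\}$ and $H_0:=H\setminus H_1$.

The input of the second coordinate is $|\xi_{k-1}|$ on $H$ and zero elsewhere, so
it is at least $\alpha\one_{H_1}$. Parts b) and c) of Proposition
\ref{prop:weights}, applied to single steps, give
\[
\lambda^2(H_1)\ge\sum_{k\in H_1}(h_k-2\eta)\ge\tfrac12h(H_1).
\]
By \eqref{eq:compare} and part d), we have $y_n^2-20\ge\frac\alpha2h(H_1)-\eta$. On
the other hand, Lemma \ref{lem:confine} and \eqref{eq:components} provide $s\in\R$
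with $|\xi_n-s|\le\eps$ and $y_n^2-20\le-\frac{s^2}{2}+\eps$. Hence
$s^2+\alpha h(H_1)\le3\eta$, so that
\begin{equation}\label{eq:far}
h(H_1)\le3/K\quad\text{and}\quad|\xi_n|\le\sqrt{3\eta}+\eta.
\end{equation}

For $k\in H$, Lemma \ref{lem:confine} yields
$|\xi_k|\ge\big||\xi_{k-1}|-h_k\big|-\eta$. Thus $|\xi_k|-|\xi_{k-1}|$ is at least
$h_k-2\alpha-\eta$ on $H_0$, and at least $-h_k-\eta$ on $H_1$. The steps outside
$H$ form at most $\#H+1$ intervals, and by Proposition \ref{prop:weights} a), each
of them changes $\xi$ by at most $\eta$. Summation gives
\[
|\xi_n|\ge\sum_{k\in H_0}(h_k-2\alpha-2\eta)-\sum_{k\in H_1}(h_k+2\eta)-\eta
\ge\tfrac12h(H_0)-2h(H_1)-\eta.
\]
With \eqref{eq:far}, we obtain $h(H)\le15/K+2\sqrt{3\eta}+4\eta\le\frac18$.
\end{proof}

The counting argument does not use component $2$. With Example \ref{ex:flow} in
mind, we carry it out for any number $\tau$ such that
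\begin{equation}\label{eq:tau}
8\alpha\le\tau\le\tfrac14\quad\text{and}\quad h(\{k:h_k\ge\tau\})\le\tfrac18.
\end{equation}
By Proposition \ref{prop:steps}, the choice $\tau=8\alpha$ is admissible.

The steps with $h_k<\tau$ form at most $\frac1{8\tau}+1$ maximal intervals. We cut
each of them, from left to right, into intervals $J$ with $\tau\le h(J)<2\tau$ and
a remainder of duration less than $\tau$. We call these intervals $J$
\emph{blocks} and list them in increasing order as $J_1,\ldots,J_m$. Their total
duration is at least $1-\frac18-(\frac18+\tau)\ge\frac12$, and hence
\begin{equation}\label{eq:m}
\frac1{4\tau}\le m\le\frac1\tau.
\end{equation}

\begin{definition}
Let $i\in[1:d]$ and $\beta\in V_\alpha$. An \emph{$(i,\beta)$-strand} on a block
$J=[k'+1:k'']$ is a sequence $(y_k)_{k=k'}^{k''}$ of the form $y_k=S_k^i(y,u)$,
where $y\in[10,11]$, and where $u\in[0,1]^n$ equals $\beta$ on $J$. A step $k\in J$
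is \emph{blind} for the strand if
\[
q_k^i\big(y_{k-1}+h_k(\beta+\alpha)\big)=q_k^i(y_{k-1}+h_k\beta).
\]
The strand is \emph{sensitive} if the set $N$ of its blind steps satisfies
$\lambda^i(N)<\frac\tau{2d}$.
\end{definition}

Next, we show that most blocks carry many sensitive strands that do not meet.

\begin{proposition}\label{prop:strands}
For all $i\in[1:d]$ and $\beta\in V_\alpha$, there are numbers
$\mu_j^{i,\beta}\in[0,1]$ with
\begin{equation}\label{eq:mu}
\sum_{j=1}^m(1-\mu_j^{i,\beta})\le\frac m{2d}
\end{equation}
such that every block $J_j$ carries a family of at least
$\mu_j^{i,\beta}/(3\alpha\tau)$ sensitive $(i,\beta)$-strands, any two of which
differ at every index.
\end{proposition}

\begin{proof}
We omit the upper indices $i$ and $\beta$, and we write $I:=[10,11]$, $k_0:=0$ and
$k_j:=\max J_j$. A \emph{history} of length $j\in[0:m]$ is a tuple
$\omega=(y,Z_1,\ldots,Z_j)$ with $y\in I$ and $Z_l\subset J_l$. Its value and its
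state are
\[
\val(\omega):=y+\alpha\sum_{l=1}^j\lambda(Z_l),\qquad
\st(\omega):=S_{k_j}(y,\beta\one+\alpha\one_{Z_1\cup\dots\cup Z_j}).
\]
For $x\in I$, and with $\omega$ ranging over the histories of length $j$, we define
\begin{align*}
g_j(x)&:=\max\{\st(\omega):\val(\omega)\le x\},\\
\Psi_j(x)&:=\sup\{\val(\omega):\st(\omega)\le g_j(x)\}.
\end{align*}
The history $(x,\emptyset,\ldots,\emptyset)$ shows that both sets are nonempty and
that $\Psi_j(x)\ge x$. The values are bounded, and the maximum exists, because by
Lemma \ref{lem:confine}, all states are coordinates of points of the finite set
$\reach_\delta(k_j)$. The functions $g_j$ and $\Psi_j$ are nondecreasing. We set
$\Delta_j:=\Psi_j-\Psi_{j-1}$.

\medskip

\noindent\textbf{Step 1:} The total increase of $\Psi$ is small.

\medskip

Let $\omega$ be a history of length $m$. By parts b) and d) of Proposition
\ref{prop:weights}, and since $\alpha m\le1$, we have
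\[
|S_n(y,\beta\one+\alpha\one_{Z_1\cup\dots\cup Z_m})-\beta-\val(\omega)|
\le\eta+\alpha m\eta\le2\eta.
\]
If $\omega'$ is another such history with $\st(\omega')\le\st(\omega)$, then
\eqref{eq:compare} implies $\val(\omega')\le\val(\omega)+4\eta$. Hence
$\Psi_m(x)\le x+4\eta$ and
\begin{equation}\label{eq:total}
\sum_{j=1}^m\Delta_j(x)\le4\eta\quad\forall\,x\in I.
\end{equation}

\medskip

\noindent\textbf{Step 2:} Blind steps and meeting strands increase $\Psi$.

\medskip

Fix $j\in[1:m]$. For $Z\subset J_j$, let $\phi_Z:\R\to\R$ be the nondecreasing map
that carries out the steps $[k_{j-1}+1:k_j]$ with input $\beta\one+\alpha\one_Z$.
Appending $Z$ to a history of length $j-1$ applies $\phi_Z$ to its state and adds
$\alpha\lambda(Z)$ to its value. Suppose that $x,x'\in I$ and $Z,Z'\subset J_j$
satisfy $x+\alpha\lambda(Z)\in I$ and
$\phi_{Z'}(g_{j-1}(x'))\le\phi_Z(g_{j-1}(x))$. Then
\begin{equation}\label{eq:key}
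\Psi_j(x+\alpha\lambda(Z))\ge\Psi_{j-1}(x')+\alpha\lambda(Z').
\end{equation}
Indeed, appending $Z$ to a history that attains $g_{j-1}(x)$ shows that
$\phi_Z(g_{j-1}(x))\le g_j(x+\alpha\lambda(Z))$. Appending $Z'$ to any history with
state at most $g_{j-1}(x')$ therefore gives a history with state at most
$g_j(x+\alpha\lambda(Z))$.

The case $x'=x$ and $Z=Z'=\emptyset$ of \eqref{eq:key} shows that $\Delta_j\ge0$.
We associate a strand on $J_j$ with every $x\in I$ by appending $\emptyset$ to a
history that attains $g_{j-1}(x)$. This strand ends at
\[
f(x):=\phi_\emptyset(g_{j-1}(x)),
\]
and $f$ is nondecreasing. Let $N(x)$ be the set of its blind steps. Raising the
input from $\beta$ to $\beta+\alpha$ on $N(x)$ does not alter the strand, so
$\phi_{N(x)}(g_{j-1}(x))=f(x)$. Now \eqref{eq:key} with $x'=x$, $Z=\emptyset$ and
$Z'=N(x)$ gives
\begin{equation}\label{eq:blind}
\Delta_j(x)\ge\alpha\lambda(N(x)).
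\end{equation}

Let $s:=\alpha\lambda(J_j)$. By Proposition \ref{prop:weights} c), we have
$\frac12\alpha\tau\le s\le3\alpha\tau$. Let $x,x+s\in I$. With $x'=x$ and
$Z=Z'=J_j$, inequality \eqref{eq:key} reads $\Psi_j(x+s)\ge\Psi_{j-1}(x)+s$. If
$f(x+s)=f(x)$, then we may also take $x'=x+s$ and $Z=Z'=\emptyset$, which gives
$\Psi_j(x)\ge\Psi_{j-1}(x+s)$. Adding these inequalities, we find that
\begin{equation}\label{eq:meet}
f(x+s)=f(x)\quad\Longrightarrow\quad\Delta_j(x)+\Delta_j(x+s)\ge s.
\end{equation}

\medskip

\noindent\textbf{Step 3:} The points with small increase provide the strands.

\medskip

Let $\sigma:=\frac{\alpha\tau}{2d}$, so that $2\sigma\le s$, and let $\mu_j$ be the
Lebesgue measure of
\[
W_j:=\{x\in[10,11-s]:\Delta_j(x)<\sigma\text{ and }\Delta_j(x+s)<\sigma\}.
\]
For $x\in W_j$, the associated strand is sensitive by \eqref{eq:blind}, and
$f(x)<f(x+s)$ by \eqref{eq:meet}. Every level set of $f$ thus meets $W_j$ in a set
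of diameter at most $s$, so $f$ takes at least $\mu_j/s\ge\mu_j/(3\alpha\tau)$
values on $W_j$. We select one strand for each of these values. The selected
strands have the same input on $J_j$ and different endpoints, so they differ at
every index.

Markov's inequality gives
$1-\mu_j\le3\alpha\tau+\frac2\sigma\int_I\Delta_j(x)\,dx$. Summing over $j$, and
using \eqref{eq:total}, \eqref{eq:alpha} and \eqref{eq:m}, we obtain
\[
\sum_{j=1}^m(1-\mu_j)\le3\alpha\tau m+\frac{16d\eta}{\alpha\tau}
\le\Big(3\alpha\tau+\frac{64d}{K}\Big)m\le\frac m{2d},
\]
because $64d/K=\frac1{4d}$, and $3\alpha\tau\le\alpha\le\frac1{4d}$ for small
$\eps_0$.
\end{proof}

A block may contain very many steps. To obtain the full cost, we need steps in
which all $d$ coordinates react to their inputs together.

\begin{proposition}\label{prop:count}
If $\tau$ satisfies \eqref{eq:tau}, then
\[
\hat C(\delta)\ge\frac1{8\tau}(3\alpha^2\tau)^{-d},
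\]
and $\#\reach_\delta(k)\ge\frac14(3\alpha\tau)^{-d}$ for at least $\frac1{16\tau}$
indices $k$.
\end{proposition}

\begin{proof}
A \emph{selection} consists of a block $J_j$ and, for every $i\in[1:d]$, a level
$\beta^i\in V_\alpha$ and an $(i,\beta^i)$-strand $(y_k^i)$ on $J_j$ from the family
in Proposition \ref{prop:strands}.

For every selection, some step $k\in J_j$ is blind for none of the $d$ strands.
Otherwise, the block would be a disjoint union of sets $Z^1,\ldots,Z^d$, where
$Z^i$ consists of blind steps of the $i$-th strand. Proposition
\ref{prop:weights} c) and the monotonicity of $\lambda^i$ would then give
\[
\tau-\eta\le\sum_{i=1}^d\lambda^i(Z^i)<\frac\tau2,
\]
which is false. We choose such a step $k$ and define $x,\bar x\in\R^d$ by
\[
x^i:=y_{k-1}^i,\qquad\bar x^i:=q_k^i\big(x^i+h_k(\beta^i+\alpha)\big).
\]
By Lemma \ref{lem:confine} with $a=1$, we have $x\in\reach_\delta(k-1)$ and
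$F(x)=[-1,1]^d$, and hence $\bar x\in\pi_k(x+h_kF(x))$. So $(k,x,\bar x)$ is one of
the triples counted by $\hat C(\delta)$.

This triple determines the selection. The step $k$ determines the block. Since $k$
is not blind, we have $q_k^i(x^i+h_k\beta^i)<\bar x^i$, so $\beta^i$ is the
smallest $\beta\in V_\alpha$ with $q_k^i(x^i+h_k(\beta+\alpha))\ge\bar x^i$.
Finally, the number $x^i$ determines the strand within its family.

Let $\bar\mu_j^i$ be the mean of $\mu_j^{i,\beta}$ over the $1/\alpha$ levels
$\beta\in V_\alpha$. Counting selections, we obtain
\[
\hat C(\delta)\ge\sum_{j=1}^m\prod_{i=1}^d\sum_{\beta\in V_\alpha}
\frac{\mu_j^{i,\beta}}{3\alpha\tau}
=(3\alpha^2\tau)^{-d}\sum_{j=1}^m\prod_{i=1}^d\bar\mu_j^i.
\]
As $\prod_i\bar\mu_j^i\ge1-\sum_i(1-\bar\mu_j^i)$, the last sum is at least $m/2$ by
\eqref{eq:mu}. The first statement now follows from \eqref{eq:m}.

In the same way, we find $\sum_j\prod_i\mu_j^{i,0}\ge m/2$, so
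$\prod_i\mu_j^{i,0}\ge\frac14$ for at least $m/4$ blocks. For each of them, the
endpoints of the $(i,0)$-strands combine to at least $\frac14(3\alpha\tau)^{-d}$
points, which belong to $\reach_\delta(\max J_j)$ by Lemma \ref{lem:confine}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $d\ge2$, there are $c>0$ and $\eps_0>0$ such that the following holds for
system \eqref{eq:system} with $T=1$. If $\eps\in(0,\eps_0]$, and if $\delta$ is any
discretization in the sense of Definition \ref{def:disc} with
$\err(\delta)\le\eps$, then
\[
\hat C(\delta)\ge c\,\eps^{-(3d+1)},
\]
and $\#\reach_\delta(k)\ge c\,\eps^{-2d}$ for at least $c\,\eps^{-1}$ indices $k$. A
uniform discretization attains these orders.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:steps}, we may apply Proposition \ref{prop:count} with
$\tau=8\alpha$. It gives $\hat C(\delta)\ge(64\alpha)^{-1}(24\alpha^3)^{-d}$, and
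$\#\reach_\delta(k)\ge\frac14(24\alpha^2)^{-d}$ for at least $(128\alpha)^{-1}$
indices. By \eqref{eq:alpha}, we have $\alpha<2^dKC_0\eps$, which proves the lower
bounds. The last statement is \eqref{eq:upper}.
\end{proof}

\section{Examples}

The first example shows that Theorem \ref{thm:main} needs both the assumption
$d\ge2$ and a restriction on the structure of the grids.

\begin{example}\label{ex:decoupled}
Let system \eqref{eq:inclusion} be decoupled, which means that
\[
X_0=X_0^1\times\dots\times X_0^d,\qquad F(x)=F^1(x^1)\times\dots\times F^d(x^d).
\]
This covers all systems with $d=1$, and the model problem \cite[Example 5.1]{RW}
when its right-hand side is truncated in every coordinate. We show that for every
$\eps\in(0,1]$, there is a discretization with
\[
\err(\delta)\le\eps\quad\text{and}\quad\hat C(\delta)=O(\eps^{-(3d+1)/2}),
\]
where the constants may now depend on the system.

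Choose $n=O(\eps^{-1/2})$ equal steps $h\le\sqrt\eps$ with $Lh\le1$ and
$LPh^2\le2\eps$. The set $\reach(t_k)$ is a product. Let $G_k^i$ be a maximal
$\eps$-separated subset of its $i$-th factor, let $q_k^i$ round to a nearest node,
and let
\[
\pi_k(A):=q_k(A)\cup\big((A+B_{3\eps}(0))\cap G_k\big).
\]
Then $G_k\subset\reach(t_k)$ and $\dist_H(G_k,\reach(t_k))\le\eps$, so the error
bound follows once $\reach_\delta(k)=G_k$ is known. This identity is clear for
$k=0$. For $k\ge1$, every $g\in G_k$ equals $x(t_k)$ for some solution $x(\cdot)$,
and there is $g'\in G_{k-1}$ with $\|g'-x(t_{k-1})\|\le\eps$. As $F(g')$ is convex,
we have
\[
\dist(g,g'+hF(g'))\le\eps+\int_0^hL(\eps+Ps)\,ds\le3\eps,
\]
and the identity follows by induction. Each $G_k$ has $O(\eps^{-d})$ points. For
$g'\in G_{k-1}$, the set $\pi_k(g'+hF(g'))$ lies in a ball of radius $O(h+\eps)$
around $g'$, so it has $O(\eps^{-d/2})$ points. This gives the cost bound.

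The grids in this construction encode the solution, so it is not a practical
method. If arbitrary finite sets were allowed as grids, then the same argument
would apply to every system \eqref{eq:inclusion}, with a maximal $\eps$-separated
subset of $\reach(t_k)$ as $G_k$. Theorem \ref{thm:main} therefore does not extend
to unstructured grids and projectors chosen with knowledge of the solution.
\end{example}

The second example isolates the cost of the spatial discretization. It persists
even when the time stepping is exact.

\begin{example}\label{ex:flow}
Replace $x+hF(x)$ in Definition \ref{def:euler} by any nonempty compact set
$\Phi_h(x)$ that equals $x+hF(x)$ whenever $F$ is constant on a neighborhood of
$x+[0,h]F(x)$. The exact reachable set from $x$ at time $h$ has this property.
Consider system \eqref{eq:system} and a discretization with
\[
\err(\delta)\le\eps\le\eps_0\quad\text{and}\quad\max_kh_k\le\bar h,
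\quad\text{where}\quad\eps\le\bar h\le\tfrac18.
\]

For $a\ne2$, the map $F_a$ is constant, and the set $y_{k-1}+[0,h_k]F_a(y_{k-1})$ in
the induction step of Lemma \ref{lem:confine} lies within distance $\eps$ of
$\bigcup_t\reach_a(t)$. Hence $\Phi_{h_k}(y_{k-1})$ agrees with the Euler step, and
the lemma remains valid for $a\ne2$. The case $a=2$ was used only in Proposition
\ref{prop:steps}, which we do not need now, because $\tau:=\max\{8\alpha,2\bar h\}$
satisfies \eqref{eq:tau}. Proposition \ref{prop:count} thus provides
$c=c(d)>0$ with
\[
\hat C(\delta)\ge c\,\eps^{-2d}\bar h^{-(d+1)}
\quad\text{and}\quad\max_k\#\reach_\delta(k)\ge c\,(\eps\bar h)^{-d}.
\]
The second bound is the size of a lattice with mesh size $\rho\sim\eps\bar h$. In
this sense, the term $\rho/h$ in the classical error estimate is sharp for system
\eqref{eq:system} on all product grids, however accurately the steps are
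integrated.
\end{example}

\end{document}
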